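# Efficient estimation of semiparametric mean and variance joint models with Laplace link functions for count time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random rounded count-valued GARCH (RRC-GARCH) model of Liu & Yuan (2024) leaves the innovation distribution unspecified, and its regression coefficients are estimated by optimally weighted least squares (OWLS). We propose an augmented weighted least-squares (AWLS) estimator that also uses the lattice structure of the counts. It is asymptotically normal. Its asymptotic covariance never exceeds that of OWLS and can be smaller by an arbitrarily large factor. Under explicit conditions it attains the semiparametric efficiency bound for the regression coefficients, the dispersion exponent and the innovation probabilities. When the dispersion exponent is one and the counts have infinite variance, positive slopes can be estimated faster than root-$n$, and for the first-order model we find the optimal rate. We do not assume irreducibility, which we show fails under positive feedback.

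**Keywords:** Conditional least squares, Count time series, Random rounding operator, Semiparametric efficiency

## 1 Introduction

Count time series are often fitted through their first two conditional moments. Examples are two-stage weighted least squares (Aknouche & Francq, 2023), pseudo-variance quasi-likelihood (Armillotta & Gorgi, 2024) and the estimators for multiplicative error models in Weiß & Zhu (2024a). These methods converge at the root-$n$ rate. Lu & Zhu (2026) obtain that rate for the Poisson quasi-likelihood in softplus models, even with infinite variance.

Liu & Yuan (2024) introduced the RRC-GARCH model, with conditional mean $\mu_t=\mu_t(\theta)$, conditional variance $v_t$ and dispersion exponent $\tau$. Their strongest estimation result, Theorem 4.3, says that the OWLS estimator of $\theta$ is asymptotically normal with covariance
$$\Sigma=\{E(v_t^{-1}\dot\mu_t\dot\mu_t^{\mathsf T})\}^{-1},\qquad \dot\mu_t=\partial\mu_t/\partial\theta .\tag{1.1}$$
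It assumes root-$n$ consistent initial estimators, $\tau<1$, and irreducibility of the underlying Markov chain. They leave open the joint estimation of the parameters and the innovation distribution.

In (1.1), an observation carries less information as its conditional variance grows. The model contains much more information than this. Each count lies on a lattice whose origin is a rounded version of $\mu_t$, and the position of the lattice reveals $\mu_t$ up to rounding. We use this fact to obtain the following results.

- (a) The AWLS estimator is asymptotically normal for all orders and all $0<\tau\le1$, without irreducibility (Theorem 4.1).
- (b) Its covariance is at most $\Sigma$, with an explicit gain that grows with the level of the counts (Theorem 4.2).
- (c) Under Conditions E1–E3 it is locally asymptotically minimax, so no further improvement is possible (Theorem 4.3).
- (d) For $\tau=1$, root-$n$ is not the optimal rate on an open set of coefficients (Theorems 4.2 and 4.4).

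The closest efficiency results concern other models. Wefelmeyer (1996) treats Markov chains restricted only through two conditional moments. Drost et al. (2009) treat thinning-based autoregressions with unknown innovation distribution. Weiß & Zhu (2024b) fit randomly rounded autoregressions by likelihood, with a parametric innovation distribution. Our construction uses the optimal estimating functions of Godambe (1985), a growing set of moment restrictions as in Newey (2004), self-weighting as in Ling (2007), and Le Cam's discretized one-step method. The main difficulties are that the likelihood has kinks and zeros, and that the information may be infinite.

Section 2 recalls the model, Section 3 treats ergodicity, and Section 4 contains the estimation theory. Section 5 concludes. All proofs are in Section S1 of the Supplementary Material.

## 2 Background and the RRC-GARCH model

### 2.1 RRC-GARCH model

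Let $U$ be uniform on $(0,1)$. The random rounding operators of Liu & Yuan (2013) can be written as
$$\odot_1(x,U)=\lfloor x+U\rfloor,\qquad \odot_2(x,U)=\#\{l\ge1:\ x\ge(1-U)l^2+U(l-1)^2\}.$$
The first has mean $x$ and variance $R(x)=(x-\lfloor x\rfloor)(\lfloor x\rfloor+1-x)$. The second rounds $\sqrt x$ and has second moment $x$. The RRC-GARCH$(p_1,p_2)$ model is
$$\begin{aligned}&X_t=N_t+K_t(\zeta_t-1),\qquad N_t=\odot_1(\mu_t,U_{1t}),\qquad K_t=\odot_2(N_t^{2\tau},U_{2t}),\\&\mu_t=M\Big(c+\sum_{i=1}^{p_1}\phi_iX_{t-i}+\sum_{j=1}^{p_2}\psi_j\mu_{t-j}\Big).\end{aligned}\tag{2.1}$$
The noise variables $U_{1t},U_{2t},\zeta_t$ are all independent. The $\zeta_t$ have an unknown distribution $g=(g_j)_{j\ge0}$ on $\mathbb Z_+$, with mean one and variance $0<\sigma_\zeta^2<\infty$. In particular $g_0>0$.

The Laplace link is $M(u)=\sigma\log2+u$ for $u\ge0$ and $M(u)=-\sigma\log(1-e^{u/\sigma}/2)$ for $u<0$, with $\sigma>0$ known. Thus $M>0$, $0<M'\le1$, and $M'$ is Lipschitz. We call the $\phi_i$ and $\psi_j$ the slopes, and write $\theta=(c,\phi^{\mathsf T},\psi^{\mathsf T})^{\mathsf T}$ and $\Theta_0=\{\theta:\sum|\phi_i|+\sum|\psi_j|<1\}$. Given the past $\mathcal F_{t-1}$, the count $X_t$ has mean $\mu_t$ and variance
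$$v_t=R(\mu_t)+\sigma_\zeta^2V_\tau(\mu_t),\qquad V_\tau(\mu)=E\{\odot_1(\mu,U)^{2\tau}\}.$$

**Proposition 2.1.** *For fixed noise variables, $X_t$ is a non-decreasing function of $\mu_t$. Hence two counts generated by the same noise from means $\mu$ and $\mu'$ satisfy $E|X-X'|=|\mu-\mu'|$.*

### 2.2 Conditional distribution

Put $\pi_{ml}(\tau)=P\{\odot_2(m^{2\tau},U)=l\}$. Then $P(X_t=x\mid\mathcal F_{t-1})=p_x(\mu_t,\tau,g)$, where
$$\begin{aligned}p_x(\mu,\tau,g)&=(1-\mu)^+1(x=0)+\sum_{j=0}^xp_{xj}(\mu,\tau)g_j,\\ p_{xj}(\mu,\tau)&=\sum_{m,l\ge1}(1-|\mu-m|)^+\pi_{ml}(\tau)\,1\{x=m+l(j-1)\}.\end{aligned}\tag{2.2}$$
We use (2.2) for arbitrary real sequences $g$. The functions $p_{xj}$ are continuous on $\mathbb R_+\times(0,1]$ and smooth outside the set of kinks
$$\mathcal K=\{\mu\in\mathbb Z\}\cup\bigcup_{m\ge2}\{|\mu-m|\le1,\ \tau<1,\ m^\tau\in\mathbb Z\}.$$
Let $\chi(\mu,\tau)$ be the distance from $(\mu,\tau)$ to $\mathcal K$, and let $\chi_t=\chi(\mu_t,\tau)$.

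**Remark 2.1.** Suppose that $m=\lfloor\mu_t\rfloor$ satisfies $m^\tau>2$. Then $K_t\ge2$, so $X_t\in\{m,m+1\}$ exactly when $\zeta_t=1$. Therefore
$$p_m=(m+1-\mu_t)g_1,\qquad p_{m+1}=(\mu_t-m)g_1.\tag{2.3}$$
These two outcomes alone carry information $g_1/R(\mu_t)\ge4g_1$ about $\mu_t$, however large $v_t$ is.

## 3 Ergodicity and stationarity

Let $p=\max(p_1,p_2)$ and $\mathbf U_t=(X_t,\mu_t,\dots,X_{t-p+1},\mu_{t-p+1})$. We consider solutions in which $\mathbf U_t$ is independent of the noise after time $t$. Proposition 2.1 allows us to use the stochastic-order argument of Aknouche & Francq (2021).

**Proposition 3.1.** *Let $\theta\in\Theta_0$ and $0<\tau\le1$.*

1. *Model (2.1) has a unique stationary solution. It is a function of the present and past noise, it is ergodic, and $EX_t<\infty$.*
2. *Two solutions driven by the same noise after time $0$ satisfy $E|X_t-X_t'|\le C\rho^tE|\mathbf U_0-\mathbf U_0'|$. The constants $C$ and $\rho<1$ are uniform over compact subsets of $\Theta_0$ and over $\tau$ and $g$.*
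3. *If $\tau<1$, $q\ge1$ and $E\zeta_t^q<\infty$, then $EX_t^q<\infty$.*
4. *If $\phi_1,\psi_1>0$ and no slope is negative, the law of $\mu_t$ has no atoms.*

**Remark 3.1.** From any state, $(\mathbf U_t)$ can reach only countably many states. If the chain were irreducible, this absorbing set would carry the invariant law (Meyn & Tweedie, 2009, Proposition 4.2.3 and Theorem 10.4.9). So irreducibility fails for every model in part 4. Neumann (2011) discusses a related difficulty for Poisson models.

## 4 Augmented weighted least-squares estimation

We observe $X_1,\dots,X_n$ from the stationary solution. Let $\mu_t(b)$ be the solution of the mean recursion with coefficient vector $b$, and put $Z_t=1+\sum_{j\ge1}j^{-3}X_{t-j}$. In all estimators, $X_t$ is replaced by zero for $t\le0$.

### 4.1 Conditions and initial estimators

- **A1.** $\theta$ is interior to a compact convex set $\Theta\subset\Theta_0$, $\phi_{p_1}\ne0$, and $0<\tau\le1$.
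- **A2.** For $b\in\Theta$, $\mu_t(b)=\mu_t$ a.s. implies $b=\theta$. Also, $u^{\mathsf T}\dot\mu_t=0$ a.s. implies $u=0$, and $P(\mu_t>1)>0$.
- **A3.** Root-$n$ consistent estimators $\tilde\theta$, $\tilde\tau\le1$ and $\tilde\sigma_\zeta^2$ are available.

Conditions A2 and A3 correspond to the identification conditions and the initial estimators of Liu & Yuan (2024). Condition A3 can be met without second moments of $X_t$.

**Proposition 4.1.** *Assume A1, A2 and $E\zeta_t^4<\infty$. Let $\tilde\theta$ minimize $\sum_tZ_t^{-5}\{X_t-\mu_t(b)\}^2$ over $\Theta$, and put $\tilde\mu_t=\mu_t(\tilde\theta)$. Let $(\tilde\tau,\tilde\sigma_\zeta^2)$ minimize*
$$\sum_tZ_t^{-5}\{(X_t-\tilde\mu_t)^2-R(\tilde\mu_t)-s_2V_{s_1}(\tilde\mu_t)\}^2$$
*over $(s_1,s_2)$ in a compact convex subset of $(0,1]\times(0,\infty)$ containing the true value. Then A3 holds.*

Choose integers $k=k_n\to\infty$ with $k^2=o(\log n)$. Let $\tilde g$ minimize
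$$\max_{x\le k^2}\Big|\frac1n\sum_{t=1}^nZ_t^{-5}\{1(X_t=x)-p_x(\mu_t(\tilde\theta),\tilde\tau,g')\}\Big|\tag{4.1}$$
over $g'\in[0,1]^{k^2+1}$. This is a linear program. Then round all the initial estimates down to multiples of $n^{-1/2}$.

### 4.2 The AWLS estimator

Write $\eta=(\theta^{\mathsf T},\tau,g_0,g_1,\dots)^{\mathsf T}$, cut off after $g_k$ in the matrices below. We augment the response to
$$Y_t=(X_t,1(X_t=0),\dots,1(X_t=k))^{\mathsf T}.$$
Its conditional mean is $\bar Y_t(\eta)=(\mu_t,p_0,\dots,p_k)^{\mathsf T}$. Its conditional covariance $\Gamma_t$ has entries $v_t$, $(x-\mu_t)p_x$ and $p_x1(x=x')-p_xp_{x'}$. Define
$$T_t=\min\{1,(k-Z_t)^+\}\operatorname{diag}(1,\chi_t,\dots,\chi_t),\qquad D_t=T_t\frac{\partial\bar Y_t}{\partial\eta^{\mathsf T}},$$
$$W_t=(T_t\Gamma_tT_t+k^{-1}I)^{-1},\qquad G_t=D_t^{\mathsf T}W_tT_t.$$
A product of $\chi_t$ and a derivative is zero when $\chi_t=0$. Let a tilde denote evaluation at the initial estimates, and put $\delta=n^{-1/8}$. The AWLS estimator is
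$$\hat\eta_n=\tilde\eta+(\hat J+\delta I)^{-1}\frac1n\sum_{t=1}^n\tilde G_t\{Y_t-\bar Y_t(\tilde\eta)\},\qquad \hat J=\frac1n\sum_{t=1}^n\tilde D_t^{\mathsf T}\tilde W_t\tilde D_t.\tag{4.2}$$
Without the indicators, (4.2) would be a regularized Gauss–Newton step for the OWLS criterion.

To describe the limit, let $\mathcal A$ be the linear space of sequences $a=(a_*,a_0,a_1,\dots)$ of functions of the past with the following property. For some constant $L$, we have $|a_*|\le L$ and $|a_x|\le L\chi_t$, with $a_x=0$ for $x>L$ and $a=0$ on $\{Z_t>L\}$. Put
$$r[a]=a_*(X_t-\mu_t)+\sum_xa_x\{1(X_t=x)-p_x\},\qquad \mathcal D[a]=E\Big(a_*\frac{\partial\mu_t}{\partial\eta}+\sum_xa_x\frac{\partial p_x}{\partial\eta}\Big).$$
Call a finitely supported sequence $e$ *estimable* if it is in the range of $\mathcal D$. For such $e$, let $S_{e,t}$ be the element of smallest norm in the $L^2$-closure of $\{r[a]:\mathcal D[a]=e\}$. It is a stationary martingale difference and is linear in $e$.

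**Theorem 4.1.** *Under A1–A3, for every estimable $e$,*
$$\sqrt n\,e^{\mathsf T}(\hat\eta_n-\eta)=\frac1{\sqrt n}\sum_{t=1}^nS_{e,t}+o_P(1),\qquad e^{\mathsf T}(\hat J+\delta I)^{-1}e\xrightarrow{p}ES_{e,t}^2 .$$
*Every $e=(\ell^{\mathsf T},0,0,\dots)^{\mathsf T}$ supported on the coordinates of $\theta$ is estimable. Hence*
$$\sqrt n(\hat\theta_n-\theta)\longrightarrow N(0,\Sigma_*),\qquad \ell^{\mathsf T}\Sigma_*\ell=ES_{e,t}^2 .$$

### 4.3 Comparison with the OWLS estimator

Let $A_t=\{\lfloor\mu_t\rfloor^\tau>2,\ \chi_t>0\}$ and $R_t=R(\mu_t)$, and define
$$\iota_t=\frac1{v_t}+1(A_t)\frac{g_1(v_t-R_t)^2}{R_tv_t(v_t-g_1R_t)}.$$
The inverse of an infinite matrix expectation means the limit of the inverses under truncation.

**Theorem 4.2.** *Assume A1–A3.*

1. *We have $\Sigma_*\le\{E(\iota_t\dot\mu_t\dot\mu_t^{\mathsf T})\}^{-1}\le\Sigma$, and $\iota_t\ge4g_1$ on $A_t$.*
2. *Suppose that $\tau=1$, $g_1>0$, $EX_t^2=\infty$, and all coordinates of $\theta$ are positive. If $p_2=0$, suppose also that $P(\mu_t\in\mathbb Z)=0$. Then the AWLS estimator of every slope has error $o_P(n^{-1/2})$.*

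*For $\tau=1$ and positive coefficients, $EX_t^2=\infty$ holds whenever $(\phi_1+\psi_1)^2+\phi_1^2\sigma_\zeta^2\ge1$, with $\psi_1=0$ if $p_2=0$.*

**Remark 4.1.** Suppose that all coefficients are non-negative, so that $\mu_t\ge\omega=c+\sigma\log2$. If $\lfloor\omega\rfloor^\tau>2$ and $\chi_t>0$ a.s., part 1 gives
$$4g_1\sigma_\zeta^2V_\tau(\omega)\,\Sigma_*\le\Sigma .$$
For $g_1>0$, the relative efficiency of OWLS is thus $O(\omega^{-2\tau})$. The OLS fit to the E. coli counts in Table 7 of Liu & Yuan (2024) has $c=4.8473$, $\sigma=1$, $\sigma_\zeta^2=0.1039$ and $\tau=0.9999$. Rounding $\tau$ to one and using $g_1\ge1-\sigma_\zeta^2$, we get $\Sigma_*\le\Sigma/11$ for that model.

### 4.4 Efficiency

- **E1.** $E\zeta_t^4<\infty$, $\tau<1$, and $\inf_{m\ge2}m^2R(m^\tau)>0$.
- **E2.** $P(\mu_t\in\mathbb Z)=0$ and $E\{|\dot\mu_t|^2/R_t;\ \lfloor\mu_t\rfloor^\tau\le2\}<\infty$.
- **E3.** $g_1>0$, and one of the following holds:
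  - (i) $P(\mu_t<1)>0$;
  - (ii) $g_j$ is positive for all $j$ and is eventually non-increasing;
  - (iii) the support of $g$ is $\{0,\dots,J\}$, and with positive probability $m=\lfloor\mu_t\rfloor$ satisfies
$$l<m^\tau<(m+1)^\tau<l+1\quad\text{for some integer }l\ge3.\tag{4.3}$$

The last part of E1 holds for Lebesgue-almost every $\tau$ by the Borel–Cantelli lemma, since the set $\{\tau:R(m^\tau)<m^{-2}\}$ has measure $O(m^{-2})$. Condition E2 holds for the models of Proposition 3.1(4) whenever $\lfloor\mu_t\rfloor^\tau>2$ a.s. If $p_2=0$ and the slopes are positive, its expectation has finitely many terms, so E2 excludes only countably many hyperplanes of $\theta$. Condition E3(ii) covers Poisson, negative binomial and power-law innovations. Finite Fisher information is not assumed.

**Theorem 4.3.** *Assume A1–A3 and E1–E3. Then every finitely supported $e$ is estimable. For each such $e$ there is a curve $(\eta_s)$ of parameters of model (2.1), with $\eta_0=\eta$, that has the following property. For every sequence of estimators $\hat\kappa_n$ and every bounded continuous even loss $L$ that is non-decreasing on $\mathbb R_+$,*
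$$\sup_{F}\liminf_{n\to\infty}\max_{y\in F}E_{\eta_{y/\sqrt n}}L\{\sqrt n(\hat\kappa_n-e^{\mathsf T}\eta_{y/\sqrt n})\}\ge EL\{N(0,ES_{e,t}^2)\},\tag{4.4}$$
*where $F$ ranges over the finite subsets of $\mathbb R$. Equality holds for $\hat\kappa_n=e^{\mathsf T}\hat\eta_n$.*

So (4.2) is efficient for $\theta$, for $\tau$ and for each $g_j$.

**Remark 4.2.** If $\tau<1$ is known, delete $\tau$ from $\eta$ and take $\mathcal K=\{\mu\in\mathbb Z\}$. The same proofs apply, and the last part of E1 is not needed. This covers $\tau=1/2$.

### 4.5 The optimal rate in the first-order model

Let $\tau=1$ and $\mu_t=\omega+\phi X_{t-1}$, with $c\ge0$, $\omega\ge1$ and $0<\phi<1$. If $\phi^2E\zeta_t^2>1$, there is a unique $\alpha\in(1,2)$ with $E(\phi\zeta_t)^\alpha=1$. Let $\tilde\phi$ be consistent. Let $t^*$ maximize $X_{t-1}$ among the times $2\le t\le n$ with $|X_t-\tilde\phi X_{t-1}|<\tilde\phi X_{t-1}/2$, and put $\check\phi_n=X_{t^*}/X_{t^*-1}$.

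**Theorem 4.4.** *Suppose that $g_1>0$ and $\phi^2E\zeta_t^2>1$.*

1. *We have $\check\phi_n-\phi=O_P(n^{-1/\alpha})$.*
2. *Let $\omega$ be irrational, and let $\phi$ be rational with $1/\phi\notin\mathbb Z$. For every $\delta_n=o(n^{-1/\alpha})$, the total variation distance between the laws of $(X_1,\dots,X_n)$ at $\phi$ and at $\phi+\delta_n$ tends to zero.*

The points in part 2 are dense, so the rate in part 1 cannot be improved uniformly on any open set of coefficients.

## 5 Discussion

The OWLS estimator chooses the best weights for one moment restriction. The RRC-GARCH model implies many more restrictions, and (4.2) uses them to reach the efficiency bound. The gain depends on the lattice structure in (2.1), whereas OWLS remains consistent when only the conditional mean is correct. Our results are asymptotic, and we have not studied the choice of $k$ and $\delta$ in finite samples.

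Outside E1–E3, Theorems 4.1 and 4.2 still hold, but we do not claim efficiency. We have not treated the extended, power and mixture variants of the model, or the nonparametric maximum likelihood estimator suggested by Liu & Yuan (2024). The exact rates for $\tau=1$ in higher-order models also remain open.

## Supplementary Material

### S1 Proofs

Constants $C$ and $c_0>0$ may depend on the true parameter, but not on $n$ or $k$. We write $\tilde O(a_n)$ for a quantity that is $O_P(a_nn^\epsilon)$ for every $\epsilon>0$. Note that $e^{Ck^2}=\tilde O(1)$.

**Proof of Proposition 2.1.** Fix $U$, and put $K(m)=\odot_2(m^{2\tau},U)$ and $s_l=(1-U)l^2+U(l-1)^2$. Then $K(m)\ge l$ if and only if $m^{2\tau}\ge s_l$. So $K$ is non-decreasing, $K(0)=0$, and $1\le K(m)\le m$ for $m\ge1$. If $K(m+1)\ge l+1$ with $l\ge1$, then $l\le m$ and
$$m^{2\tau}\ge\Big(\frac m{m+1}\Big)^2(m+1)^{2\tau}\ge\Big(\frac l{l+1}\Big)^2s_{l+1}\ge s_l .$$
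Thus $K(m+1)\le K(m)+1$. Both terms of $X=\{N-K(N)\}+K(N)\zeta$ are therefore non-decreasing in $N$, and $N$ is non-decreasing in $\mu$. ∎

**Proof of Proposition 3.1.** With common noise, $d_t=E|\mu_t-\mu_t'|=E|X_t-X_t'|$ satisfies $d_t\le\sum_i(|\phi_i|+|\psi_i|)d_{t-i}$ for $t>p$. This gives part 2.

The same inequality with an added constant bounds the means of the recursion started from zeros at time $-L$. By part 2, these solutions are Cauchy in $L^1$ as $L\to\infty$. Their limit is a stationary solution and a function of the i.i.d. noise, so it is ergodic. Part 2, applied conditionally on the initial states, gives uniqueness.

If $\tau<1$, then $K_t\le N_t^\tau+1$ gives $\|X_t\|_q\le(1+\epsilon)\|\mu_t\|_q+C_\epsilon$ for every $\epsilon>0$. For small $\epsilon$, this bounds the $L^q$ norms of the solutions started from zeros. Fatou's lemma gives part 3.

For part 4, let $B=\{\mu_0=y\}$, and let $B_j$ be the same event after $\zeta_{-j}$ is replaced by an independent copy $\zeta'$. On $E_j=\{N_{-j}\ge1,\zeta'>\zeta_{-j}\}$, the count $X_{-j}$ increases strictly. By Proposition 2.1, no later count decreases and all later means increase strictly. Hence $B\cap E_j\subset B\setminus B_j$. Approximating $B$ by events that depend on finitely many noise variables gives $P(B\setminus B_j)\to0$ and $P(B\cap E_j)\to P(B)P(E_1)$. Since $P(E_1)>0$, we get $P(B)=0$. ∎

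Let $\mathbf x_t=(X_{t-1},X_{t-2},\dots)$ and $\|\mathbf x\|=\sum_jj^{-3}|x_j|$, so that $Z=1+\|\mathbf x\|$. Let $\mathbf x_t^\circ$ be $\mathbf x_t$ with the presample values set to zero.

**Lemma S1.**

- *(a) For $b,b'\in\Theta$, put $\Delta=Z|b-b'|+\|\mathbf x-\mathbf x'\|$. Then*
$$\mu(b,\mathbf x)+|\dot\mu(b,\mathbf x)|\le CZ,\qquad |\mu(b,\mathbf x)-\mu(b',\mathbf x')|\le C\Delta,\qquad |\dot\mu(b,\mathbf x)-\dot\mu(b',\mathbf x')|\le CZ\Delta .$$
- *(b) If $F$ is bounded by $L$ and is $L$-Lipschitz, then $\operatorname{var}\{n^{-1}\sum_{t\le n}F(\mathbf x_t)\}\le CL^2/n$.*
- *(c) For every stationary integrable $y_t\ge0$, we have $\sum_{t\ge1}\|\mathbf x_t-\mathbf x_t^\circ\|y_t<\infty$ a.s.*
- *(d) If $i$ is the first lag with $\phi_i\neq0$, then $\mu_t=M(B+\phi_iK_{t-i}\zeta_{t-i})$, with $(B,K_{t-i})$ independent of $\zeta_{t-i}$.*

*Proof.* (a) If $\xi_t$ is the argument of $M$, then $\dot\mu_t=M'(\xi_t)\{(1,X_{t-1},\dots,\mu_{t-p_2})^{\mathsf T}+\sum_j\psi_j\dot\mu_{t-j}\}$. So each quantity in (a) obeys an inequality $y_t\le f_t+\sum_j|\psi_j|y_{t-j}$, where $f_t$ has the asserted order. Hence $y_t\le C\sum_i\rho^if_{t-i}$. Shifting a sequence by $i$ places multiplies its norm by at most $(i+1)^3$, which gives the bounds in turn.

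(b) Let $\mathbf x_t'$ come from the solution restarted from zeros at time $0$. It is independent of $\mathbf x_0$, and $E\|\mathbf x_t-\mathbf x_t'\|\le Ct^{-2}$ by Proposition 3.1. So the covariance at lag $t$ is at most $CL^2t^{-2}$ in absolute value.

(c) We have $\|\mathbf x_t-\mathbf x_t^\circ\|\le t^{-3/2}\sum_{i\ge0}(1+i)^{-3/2}X_{-i}$, and the last sum is finite a.s.

(d) Changing $X_{t-i}$ does not change the means or the counts at times $t-i+1,\dots,t-1$. ∎

**Lemma S2.** *Let $\varpi$ be a nonzero measure on $\{1,2,\dots\}$ of mass at most one, and put $\bar p_{xj}=\sum_{m,l}\varpi_m\pi_{ml}1\{x=m+l(j-1)\}$. Then every real sequence $y$ satisfies*
$$|y_j|\le C^{j+1}\max_{x\le C(j+1)}\Big|\sum_i\bar p_{xi}y_i\Big|,$$
*where $C$ depends only on $\varpi$ and $\tau$.*

*Proof.* Let $x_j=\min\{m+l(j-1):\varpi_m\pi_{ml}>0\}$, so that $0\le x_j\le C(j+1)$. Since $l\ge1$, we have $\bar p_{x_j,i}=0$ for $i>j$. Because $K(m)$ is non-decreasing, one pair $(m,l)$ attains the minimum for all $j\ge1$. Hence $\inf_j\bar p_{x_j,j}>0$. Finally $\sum_i\bar p_{xi}\le1$, and induction on $j$ gives the result. ∎

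**Lemma S3.** *Let $H^2(y,y')$ be the sum of the squared differences of the square roots of the probabilities of $\odot_1(y,U)$ and $\odot_1(y',U)$. Then $H^2(y,y')\le2\min\{|y-y'|,(y-y')^2/R(y)\}$.*

*Proof.* The first bound is the $L^1$ bound. If no integer lies between $y$ and $y'$, the chi-square divergence equals $(y-y')^2/R(y)$. Otherwise $R(y)\le|y-y'|$, and the second bound follows from the first. ∎

The next lemma adapts the standard argument of van der Vaart (1998, Theorem 7.2).

**Lemma S4.** *Let $q_x=p_x(\mu_t(\theta_n),\tau_n,g_n)$, where $\eta_n$ is a parameter of the model with $\theta_n\in\Theta$. Let $S_t=S(X_t,\mathbf x_t)$ be a square-integrable martingale difference. Suppose that*
$$nE\sum_x\Big\{\sqrt{q_x}-\sqrt{p_x}-\frac{y}{2\sqrt n}S(x,\mathbf x_t)\sqrt{p_x}\Big\}^2\to0 .$$
*Then there are laws $Q_n$ of $(X_t)_{t\le n}$ such that*
$$\log\frac{dQ_n}{dP}=\frac y{\sqrt n}\sum_{t=1}^nS_t-\frac{y^2}2ES_t^2+o_P(1).$$
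*Moreover, the $Q_n$-law of $(X_1,\dots,X_n)$ is within $o(1)$ in total variation of its stationary law under $\eta_n$.*

*Proof.* Let $Q_n$ follow $P$ up to time $-\lfloor\sqrt n\rfloor$ and use the kernel $q$ afterwards. Counts are integers, so Proposition 3.1(2) bounds the total variation distance by $C\rho^{\sqrt n}$.

Put $w_t=2\{(q_{X_t}/p_{X_t})^{1/2}-1\}$. Then $nE(w_t-yS_t/\sqrt n)^2\to0$, and
$$E(w_t\mid\mathcal F_{t-1})=-\sum_x(\sqrt{q_x}-\sqrt{p_x})^2=-\frac{y^2}{4n}E(S_t^2\mid\mathcal F_{t-1})+o_{L^1}(1/n).$$
Sum over the $n+\lfloor\sqrt n\rfloor$ modified times. Orthogonality of martingale differences and the ergodic theorem give
$$\sum w_t=\frac y{\sqrt n}\sum_{t=1}^nS_t-\frac{y^2}4ES_t^2+o_P(1),\qquad \sum w_t^2\xrightarrow{p}y^2ES_t^2,\qquad \max|w_t|\xrightarrow{p}0 .$$
Now expand the log-likelihood ratio $2\sum\log(1+w_t/2)$. ∎

**Proof of Proposition 4.1.** Consider a regression $y_t=f_t(\beta)+\varepsilon_t$ with martingale difference errors. Put $\bar f_t(b)=\int_0^1\partial f_t(\beta+s(b-\beta))\,ds$. The weighted least-squares estimator $b$ satisfies
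$$\frac1n\sum Z_t^{-5}\{(b-\beta)^{\mathsf T}\bar f_t(b)\}^2\le2(b-\beta)^{\mathsf T}B_n(b),\qquad B_n(b)=\frac1n\sum Z_t^{-5}\varepsilon_t\bar f_t(b).$$
We apply this first with $y_t=X_t$ and $f_t=\mu_t(\cdot)$, and then with $y_t=(X_t-\mu_t)^2-R_t$ and $f_t(s)=s_2V_{s_1}(\mu_t)$. In both cases $E(\varepsilon_t^2\mid\mathcal F_{t-1})\le CZ_t^4$, and $\bar f_t$ and its Lipschitz constant are at most $CZ_t^3$.

The first regression is identified, globally and to first order, by A2. For the second, $\partial_\tau\log V_\tau(\mu)$ vanishes on $(0,1]$ and is strictly increasing on $[1,\infty)$. Also $\mu_t$ is non-degenerate by Lemma S1(d), and $P(\mu_t>1)>0$. Therefore
$$\partial_\tau\log V_\tau(\mu_t)\ \text{ and }\ V_{\tau'}(\mu_t)/V_\tau(\mu_t),\ \tau'\ne\tau,\ \text{ are not a.s. constant.}\tag{S.1}$$
This identifies the second regression. By compactness and the uniform ergodic theorem, the left side of the basic inequality is at least $c_0|b-\beta|^2$ for all $b$, with probability tending to one.

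We have $B_n(\beta)=O_P(n^{-1/2})$ and $\|B_n(b)-B_n(\beta)\|_2\le C|b-\beta|n^{-1/2}$. The Lipschitz constant of $B_n$ has bounded mean. In dimension $d$, a net of mesh $\epsilon r$ with $\epsilon=n^{-1/(2d+2)}$ gives
$$E\sup_{|b-\beta|\le r}|B_n(b)-B_n(\beta)|\le Cr(\epsilon+\epsilon^{-d}n^{-1/2})=2Cr\epsilon .$$
Summing over the $O(\log n)$ dyadic radii above $n^{-1/2}$ gives $|B_n(b)|\le O_P(n^{-1/2})+o_P(1)|b-\beta|$ uniformly in $b$. Hence $b-\beta=O_P(n^{-1/2})$.

By Lemma S1(a) and (c), truncating the past and replacing $\mu_t$ by $\tilde\mu_t$ changes $B_n$ and the matrix of the quadratic form by $O_P(n^{-1/2})$, uniformly in $b$. So the conclusion holds for the feasible estimators. ∎

**Proof of Theorem 4.1.**

*Step 1: the initial estimates.* Put $\bar p_{xj}=E\{Z_t^{-5}p_{xj}(\mu_t,\tau)\}$. This has the form in Lemma S2, with $\varpi_m=E\{Z_t^{-5}1(N_t=m)\}$. The functions $Z^{-5}p_{xj}(\mu(b,\mathbf x),\tau')$ are bounded and Lipschitz in $(b,\tau',\mathbf x)$, uniformly in $x$ and $j$.

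By Lemma S1 and A3, the coefficients of $g'$ in (4.1) are within $O_P(k^Cn^{-1/2})$ of $-\bar p_{xj}$. At the true $g$, the criterion has the same order, because up to such errors it is a maximum of $k^2+1$ bounded martingale averages. Hence
$$\max_{x\le k^2}\Big|\sum_j\bar p_{xj}(\tilde g_j-g_j)\Big|=O_P(k^Cn^{-1/2}).$$
Lemma S2 now shows that, with probability tending to one, $(\tilde\eta,\tilde\sigma_\zeta^2)$ lies in a cube $\mathcal N_n$ of radius $C^kn^{-1/2}$ around the true value. We restrict this cube to $\tau'\le1$. It contains $e^{O(k^2)}$ points of the rounding grid.

*Step 2: smoothness.* On $\{Z\le k\}$ we have $\mu\le Ck$. Outside $\mathcal K$, the first two derivatives of $p_{xj}$ are then bounded by $k^C$. If the segment between $z=(\mu,\tau)$ and $z'$ meets $\mathcal K$, then $\chi(z),\chi(z')\le|z-z'|$. Whether or not it meets $\mathcal K$, we therefore have
$$\begin{aligned}|\chi(z)\nabla p_{xj}(z)-\chi(z')\nabla p_{xj}(z')|&\le k^C|z-z'|,\\ \chi(z')\,|p_{xj}(z)-p_{xj}(z')-\nabla p_{xj}(z')^{\mathsf T}(z-z')|&\le k^C|z-z'|^2.\end{aligned}$$

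On $\mathcal N_n$, the matrix $T_t\Gamma_tT_t$ is within $n^{-1/2+o(1)}$ of a genuine covariance matrix. So for large $n$, $W_t$ is positive definite with norm at most $2k$. By Lemma S1(a), the functions $D_t^{\mathsf T}W_tD_t$, $G_t$ and $G_t\bar Y_t$ are bounded by $k^C$ and are $k^C$-Lipschitz in the parameters and in $\mathbf x_t$. By Lemma S1(c), truncating the past changes the sums in (4.2) by $O_P(k^C)$, so we may ignore it.

Put $J=E(D_t^{\mathsf T}W_tD_t)$, evaluated at the true value. Lemma S1(b) and the bounds above give
$$\hat J-J=\tilde O(n^{-1/2}),\qquad \frac1n\sum\tilde G_t\{\bar Y_t(\eta)-\bar Y_t(\tilde\eta)\}=\hat J(\eta-\tilde\eta)+\tilde O(n^{-1}).\tag{S.2}$$

*Step 3: $S_e$ is a formal score.* Write $S=S_{e,t}$. By minimality, $S$ is orthogonal to $r[a]$ whenever $\mathcal D[a]=0$. So the linear functional $a\mapsto E(r[a]S)$ factors through $\mathcal D$. That is, there is a real sequence $h=(u^{\mathsf T},\dot\tau,\dot g_0,\dot g_1,\dots)^{\mathsf T}$ with
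$$E(r[a]S)=h^{\mathsf T}\mathcal D[a]\quad(a\in\mathcal A),\qquad h^{\mathsf T}e=ES^2.\tag{S.3}$$
Write $S(x)$ for the value of $S$ when $X_t=x$. Varying $a$ gives $E(X_tS\mid\mathcal F_{t-1})=u^{\mathsf T}\dot\mu_t$ a.s. It also gives, a.s. on $\{\chi_t>0\}$ and for all $x$,
$$S(x)p_x=u^{\mathsf T}\dot\mu_t\,\partial_\mu p_x+\dot\tau\,\partial_\tau p_x+y_x,\qquad y_x=\sum_jp_{xj}\dot g_j.\tag{S.4}$$

Fix one past at which (S.4) holds and $\sum_xS(x)^2p_x<\infty$. There $(y_x)$ is bounded, so Lemma S2 gives $|\dot g_j|\le C^{j+1}$. If $\chi_t=0$ a.s., then $\mathcal D[a]$ has no $g$-coordinates and we take $\dot g=0$. In both cases, the part of $h$ up to $\dot g_k$ has norm $n^{o(1)}$.

*Step 4: the population weights.* Put $z=(J+\delta I)^{-1}e$, so that $e^{\mathsf T}z=z^{\mathsf T}Jz+\delta|z|^2$. Fix $a\in\mathcal A$ with $\mathcal D[a]=e$. For all large $k$ we have $a=T_tb$, with $b$ bounded and not depending on $k$. By the Cauchy–Schwarz inequality,
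$$(e^{\mathsf T}z)^2=\{E(b^{\mathsf T}D_tz)\}^2\le E(b^{\mathsf T}W_t^{-1}b)\,z^{\mathsf T}Jz\le\{Er[a]^2+k^{-1}E|b|^2\}\,e^{\mathsf T}z .$$
Thus $\limsup e^{\mathsf T}z\le ES^2$, and $\delta|z|=O(\delta^{1/2})$.

Let $r_{n,t}=z^{\mathsf T}G_t(Y_t-\bar Y_t)$. This is $r[a_n]$ for $a_n=T_tW_tD_tz\in\mathcal A$. We have $\mathcal D[a_n]=Jz=e-\delta z$ and $Er_{n,t}^2\le z^{\mathsf T}Jz\le e^{\mathsf T}z$. By (S.3) and Step 3,
$$E(r_{n,t}S)=ES^2-\delta h^{\mathsf T}z=ES^2+o(1).$$
Consequently
$$E(r_{n,t}-S)^2\to0,\qquad e^{\mathsf T}z\to ES^2.\tag{S.5}$$

*Step 5: the expansion.* Let $\hat z=(\hat J+\delta I)^{-1}e$. Then $|\hat z|\le Cn^{1/8}$, and (S.2) gives $\hat z-z=\tilde O(n^{-1/4})$. By (4.2) and (S.2),
$$\sqrt n\,e^{\mathsf T}(\hat\eta_n-\eta)=\sqrt n\,\delta\hat z^{\mathsf T}(\tilde\eta-\eta)+\frac{\hat z^{\mathsf T}}{\sqrt n}\sum\tilde G_t(Y_t-\bar Y_t)+\tilde O(n^{-3/8}).$$
The first term is $\tilde O(n^{-1/16})$.

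Let $G_t'$ be $G_t$ evaluated at a fixed grid point of $\mathcal N_n$. Then $n^{-1/2}\sum(G_t'-G_t)(Y_t-\bar Y_t)$ is a martingale sum with $L^2$ norm at most $n^{-1/2+o(1)}$. There are $n^{o(1)}$ grid points, so we may replace $\tilde G_t$ by $G_t$ at a cost of $\tilde O(n^{-3/8})$. Since $n^{-1/2}\sum G_t(Y_t-\bar Y_t)=\tilde O(1)$, we may also replace $\hat z$ by $z$. What remains is $n^{-1/2}\sum r_{n,t}$, and (S.5) gives both limits in the theorem.

Finally, take $a_*=b^{\mathsf T}\dot\mu_t1(Z_t\le L)$ and $a_x=0$. By A2, the matrix $E(\dot\mu_t\dot\mu_t^{\mathsf T};Z_t\le L)$ is nonsingular for large $L$. So every $e$ supported on the coordinates of $\theta$ is estimable. The central limit theorem for stationary ergodic martingale differences (Billingsley, 1961) completes the proof. ∎

**Proof of Theorem 4.2.** On $A_t$, with $m=\lfloor\mu_t\rfloor$, put
$$\varepsilon'=(X_t-\mu_t)1(X_t\in\{m,m+1\}),\qquad \varepsilon''=X_t-\mu_t-\varepsilon'.$$
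By (2.3), these have conditional mean zero and conditional variances $g_1R_t$ and $v_t-g_1R_t$. Also $\varepsilon'\varepsilon''=0$. Formula (2.3) shows further that $\sum_{x\in\{m,m+1\}}(x-\mu_t)\,\partial p_x/\partial\eta$ equals $g_1\dot\mu_t$ in the coordinates of $\theta$ and vanishes in all others. Define
$$s_t=\frac{\varepsilon'}{R_t}+\frac{(1-g_1)\varepsilon''}{v_t-g_1R_t}\ \text{ on }A_t,\qquad s_t=\frac{X_t-\mu_t}{v_t}\ \text{ otherwise}.$$
On $A_t$, the conditional variance of $s_t$ is $g_1/R_t+(1-g_1)^2/(v_t-g_1R_t)$. This equals $\iota_t$ and is at least $4g_1$.

Let $B_L=\{Z_t\le L,\ v_t\ge1/L\}\cap(A_t^c\cup\{\chi_t\ge1/L\})$ and $I_L=E(\iota_t\dot\mu_t\dot\mu_t^{\mathsf T};B_L)$. The function $b^{\mathsf T}\dot\mu_ts_t1(B_L)$ is $r[a]$ for some $a\in\mathcal A$, with $\mathcal D[a]=(b^{\mathsf T}I_L,0,\dots)^{\mathsf T}$ and $Er[a]^2=b^{\mathsf T}I_Lb$. Hence $\Sigma_*\le I_L^{-1}$ for large $L$. Letting $L\to\infty$ proves part 1.

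The inequality $\Sigma_*\le I_L^{-1}$ implies $\Sigma_*I_L\Sigma_*\le\Sigma_*$. So every $u$ in the range of $\Sigma_*$ has $E\{\iota_t(u^{\mathsf T}\dot\mu_t)^2\}<\infty$. For part 2, it suffices to show that this fails whenever $u$ has a nonzero slope coordinate. Here $A_t=\{\mu_t\ge3\}$ a.s., by Proposition 3.1(4) or by assumption.

The mean is linear, so $\mu_t=\vartheta_0+\sum_j\vartheta_jX_{t-j}$ and $u^{\mathsf T}\dot\mu_t=d_0+\sum_jd_jX_{t-j}$. Since $\partial\mu_t/\partial c$ is a nonzero constant, A2 gives a first $i\ge1$ with $d_i\ne0$. Positivity of the slopes gives $\vartheta_i>0$.

Condition on $\mathcal F_{t-i-1}$ and on $N_{t-i}\ge3/\vartheta_i$, and recall that $X_{t-i}=N_{t-i}\zeta_{t-i}$. The innovation takes the value $1$, and some value $j\ge2$, with positive probability. Both values give $\mu_t\ge3$, and the resulting values of $u^{\mathsf T}\dot\mu_t$ differ by at least $|d_i|N_{t-i}$. Therefore
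$$E\{(u^{\mathsf T}\dot\mu_t)^2;A_t\}\ge c_0E(N_t^2;N_t\ge3/\vartheta_i)=\infty,$$
because $EX_t^2=EN_t^2E\zeta_t^2$. This proves part 2.

Finally, if $EX_t^2<\infty$, then $E\mu_{t+1}^2>E(\phi_1X_t+\psi_1\mu_t)^2\ge\{(\phi_1+\psi_1)^2+\phi_1^2\sigma_\zeta^2\}E\mu_t^2$. This gives the last assertion. ∎

**Proof of Theorem 4.3.** By E1 and E2, $\chi_t>0$ a.s. In Steps 1 and 2, let $(S,h)$ be any pair consisting of a square-integrable martingale difference $S=S(X_t,\mathbf x_t)$ and a sequence $h$ that satisfy the first identity in (S.3). Then (S.4) holds. We show that $\dot g$ is an admissible direction.

*Step 1: $\sum_j\dot g_j^2/g_j<\infty$, and $\dot g_j=0$ whenever $g_j=0$.* At a fixed past with $\chi_t>0$, each weight in (2.2) is either locally zero or positive and smooth. So $|\partial_\mu p_x|+|\partial_\tau p_x|\le Cp_x$. By (S.4), for almost every past,
$$\sum_xy_x^2/p_x<\infty,\qquad y_x=0\ \text{ whenever }p_x=0.\tag{S.6}$$
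If $\mu_t<1$, then $p_x=\mu_tg_x$ and $y_x=\mu_t\dot g_x$ for $x\ge1$. Since $g_0>0$, this settles case E3(i).

In case (ii) we use Lemma S1(d). If $\phi_i<0$, then (i) holds. If $\phi_i>0$, the support of $\mu_t$ is unbounded and has bounded gaps. The lengths of the intervals $(l^{1/\tau},(l+1)^{1/\tau})$ tend to infinity, so (4.3) has positive probability. Thus in the remaining cases we may fix a past satisfying (4.3) and (S.6). In these cases $g_{j'}\le Cg_j$ for all $j'>j$.

At this past, $N_t\in\{m,m+1\}$ and $K_t\in\{l,l+1\}$. Fix $j$, and put $i=j-1$ and $x=m+(l+1)i$. With $K_t=l+1$, the values $x$ and $x+1$ arise only from $\zeta_t=j$, with $N_t=m$ and $N_t=m+1$ respectively. With $K_t=l$, the value $x$ can arise only if $i\equiv0$ or $1\pmod l$, and $x+1$ only if $i\equiv0$ or $-1\pmod l$.

Suppose that $i\not\equiv0\pmod l$, or that $i=0$. Since $l\ge3$, one of $x$ and $x+1$ arises only from $\zeta_t=j$. At that point $(y,p)=\gamma(\dot g_j,g_j)$, with $\gamma$ bounded below uniformly in $j$.

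Otherwise put $j'=1+(l+1)i/l>j$ and $f=\mu_t-m$. Then
$$y_x=(1-f)(\pi_{m,l+1}\dot g_j+\pi_{ml}\dot g_{j'}),\qquad y_{x+1}=f(\pi_{m+1,l+1}\dot g_j+\pi_{m+1,l}\dot g_{j'}).$$
This system is nonsingular, because $\pi_{m+1,l+1}>\pi_{m,l+1}$. So $\dot g_j^2\le C(y_x^2+y_{x+1}^2)$, while $p_x,p_{x+1}\le g_j+g_{j'}\le Cg_j$. Different $j$ use different values of $x$ and $x+1$, and (S.6) gives the claim.

*Step 2: the constraints.* By Step 1 and $E\zeta_t^4<\infty$, we have $\sum_jj^2|\dot g_j|<\infty$. Summing (S.4) over $x$ gives $0=\min(\mu_t,1)\sum_j\dot g_j$. Multiplying (S.4) by $x$ and summing gives
$$u^{\mathsf T}\dot\mu_t=u^{\mathsf T}\dot\mu_t+E(K_t\mid\mathcal F_{t-1})\sum_jj\dot g_j .$$
Hence $\sum_j\dot g_j=\sum_jj\dot g_j=0$.

*Step 3: estimability.* If some $e$ is not estimable, then some $h\ne0$ annihilates the range of $\mathcal D$. So Steps 1 and 2 apply with $S=0$. Then $u^{\mathsf T}\dot\mu_t=0$, and $u=0$ by A2. Multiplying (S.4) by $(x-\mu_t)^2$ and summing gives
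$$\dot\tau\sigma_\zeta^2\,\partial_\tau V_\tau(\mu_t)+V_\tau(\mu_t)\sum_j(j-1)^2\dot g_j=0\quad\text{a.s.}$$
By (S.1), $\dot\tau=0$. Then $y_x=0$ for all $x$, and Lemma S2 gives $\dot g=0$. This contradicts $h\neq0$.

*Step 4: a least favourable curve.* Now take $S=S_{e,t}$. If $S=0$, the constant curve proves the theorem, so assume $ES^2>0$. Put $\nu_j=\dot g_j/g_j$ on the support of $g$. By Steps 1 and 2, $\nu\in L^2(g)$ is orthogonal to the functions $1$ and $j$. Finitely supported functions are dense in this subspace, since it is closed and has finite codimension. Choose such functions $\nu_s\to\nu$ with $|s|\sup|\nu_s|\le1/2$. For small $|s|$,
$$\eta_s=(\theta+su,\ \tau+s\dot\tau,\ g(1+s\nu_s))$$
is a parameter of the model.

We show that the square roots of the three conditional laws of $N_t$, $K_t$ and $\zeta_t$ are differentiable in $L^2$ along this curve.

For $N_t$, formulas (2.3) and (S.4) give $E(S^2\mid\mathcal F_{t-1})\ge g_1(u^{\mathsf T}\dot\mu_t)^2/R_t$ on $A_t$. With E2, this yields $E\{(u^{\mathsf T}\dot\mu_t)^2/R_t\}<\infty$. Lemma S1(a) gives $|\mu_t(\theta+su)-\mu_t-su^{\mathsf T}\dot\mu_t|\le Cs^2Z_t^2$. By Lemma S3 and the triangle inequality,
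$$H^2(\mu_t,\mu_t(\theta+su))\le Cs^2\{(u^{\mathsf T}\dot\mu_t)^2/R_t+Z_t^2\}.$$
The bound is integrable by Proposition 3.1(3). Since $\mu_t\notin\mathbb Z$, dominated convergence applies.

Given $N_t=m\ge2$, the variable $K_t$ has the law of $\odot_1(\gamma(m^\tau),U)$, where $\gamma(y)=l+(y^2-l^2)/(2l+1)$ on $[l,l+1]$. The map $\gamma$ fixes the integers and has slope in $[2/3,4/3]$ on $[1,\infty)$. By Lemma S3 and E1, the squared Hellinger distance is at most
$$C(m^{\tau+s\dot\tau}-m^\tau)^2/R(m^\tau)\le Cs^2m^4 .$$
For $m\le1$ it is zero. Since $EN_t^4<\infty$, dominated convergence applies again.

For $\zeta_t$, we have $\{\sqrt{g(1+s\nu_s)}-\sqrt g\}/s\to\nu\sqrt g/2$ in $\ell^2$.

Let $f_s(m,l,j)$ be the product of the three laws. Changing one factor at a time shows that $(\sqrt{f_s}-\sqrt{f_0})/s$ converges in $L^2$, with respect to the law of the past times counting measure. Let $p_{s,x}$ be the induced law of $X_t$. By (S.4), $(\sqrt{p_{s,x}}-\sqrt{p_x})/s\to S(x)\sqrt{p_x}/2$ pointwise. Moreover,
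$$(\sqrt{p_{s,x}}-\sqrt{p_x})^2\le\sum_{m+l(j-1)=x}(\sqrt{f_s}-\sqrt{f_0})^2 .$$
By the generalized dominated convergence theorem, the convergence holds in $L^2$. So Lemma S4 applies to $\eta_{y/\sqrt n}$ for every $y$.

*Step 5: the bound.* The laws $Q_n$, indexed by $y$, are locally asymptotically normal with information $I=ES^2$. By (S.3), $\sqrt n\,e^{\mathsf T}(\eta_{y/\sqrt n}-\eta)\to\kappa y$ with $\kappa=ES^2$. The local asymptotic minimax theorem (van der Vaart & Wellner, 1996, Theorem 3.11.5) bounds the left side of (4.4), computed under $Q_n$, from below by $EL\{N(0,\kappa^2/I)\}$.

By Theorem 4.1 and Le Cam's third lemma, $\sqrt n\,e^{\mathsf T}(\hat\eta_n-\eta_{y/\sqrt n})\to N(0,ES^2)$ under $Q_n$, for every $y$. Since $L$ is bounded, Lemma S4 transfers both statements to the stationary laws. ∎

**Proof of Theorem 4.4.** Here $X_t=N_t\zeta_t$ and $\max(1,\phi X_{t-1})\le N_t\le\phi X_{t-1}+\omega+1$. So there is a constant $x_0$ with the following property. If $|\tilde\phi/\phi-1|<1/10$ and $X_{t-1}\ge x_0$, then $t$ is eligible in the definition of $t^*$ exactly when $\zeta_t=1$. In that case $|X_t/X_{t-1}-\phi|\le(\omega+1)/X_{t-1}$. For part 1, it remains to bound $X_{t^*-1}$ from below.

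We use Cramér's change of measure $P^*(\zeta_t=j)=g_j(\phi j)^\alpha$. Under $P^*$, the random walk with steps $\log(\phi\zeta_t)$ has positive drift and finite variance. Its expected overshoot is therefore bounded uniformly in the level (Lorden, 1970). Jensen's inequality gives, for $x\ge1$,
$$P\Big(\sup_i\prod_{t=1}^i\phi\zeta_t>x\Big)=x^{-\alpha}E^*e^{-\alpha\cdot\text{overshoot}}\ge c_0x^{-\alpha}.$$

Cut the series at the times when $\zeta_t=0$. The pieces are i.i.d., and with probability tending to one at least $g_0n/2$ of them lie in $[1,n]$. Each piece contains a time with $X_{t-1}>x$ and $\zeta_t=1$ with probability at least $g_1^2c_0x^{-\alpha}$. To see this, require an innovation equal to one at the first step, then a product exceeding $x$, and then another innovation equal to one. Hence
$$P(X_{t^*-1}\le\epsilon n^{1/\alpha})\le\exp(-g_0g_1^2c_0\epsilon^{-\alpha}/2)+o(1),$$
which proves part 1.

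For part 2, $X_t$ is dominated by the stationary solution of $\bar X_t=\phi\zeta_t\bar X_{t-1}+(\omega+1)\zeta_t$. Consider a recursion $\bar X_t=\mathsf A_t\bar X_{t-1}+\mathsf B_t$ with i.i.d. non-negative coefficients. Goldie (1991, Theorem 4.1) gives $P(\bar X_t>x)=O(x^{-\alpha})$ provided that $E\mathsf A^\alpha=1$, that $E\mathsf A^\alpha\log^+\mathsf A$ and $E\mathsf B^\alpha$ are finite, and that $\log\mathsf A$ is non-arithmetic given $\mathsf A>0$. The last condition holds here because $\log\phi/\log j$ is irrational for every integer $j\ge2$.

Since $\phi$ is rational and $\omega$ is not, $R(\mu_t)$ is bounded away from zero. By Lemma S3, the expected squared Hellinger distance between the two conditional laws of $X_t$ is at most
$$CE\min(1,\delta_n^2X_{t-1}^2)\le C|\delta_n|^\alpha=o(1/n).$$
Lemma S4 with $S=0$ shows that $dQ_n/dP\to1$ in probability. Hence the total variation distance tends to zero. ∎
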